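# Repeated Mutual Observation in the Electronic Mail Game

Claude

*Autonomous unpublished manuscript*

***Abstract:*** *We study an electronic mail game in which each player observes the other's message count with noise, then observes the other's observation with noise, and so on for $K$ layers. Errors are additive and i.i.d., messages are lost with probability at most $1/2$, and player 1 takes the safe action whenever he is certain that the risky action cannot pay. One precise layer is known to produce multiple equilibria. We show that further layers can remove them again. For bounded, integer-valued, log-concave errors, we give necessary and sufficient conditions for multiplicity at all large $K$ and at $K=\infty$. For precise signals in this class, multiplicity survives only if the errors are one-sided. If a signal is one too low with small probability $\varphi$ and one too high with small probability $\psi$, the depth beyond which equilibrium is unique is of order $1/(\varphi\psi)$. Under Rubinstein's original protocol, sufficiently large finite depth also yields uniqueness for normal errors of any positive variance.*

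**Keywords: Coordination Games, Equilibrium Selection, Higher-Order Signals, Contagion**

## 1 Introduction

A player who contemplates a risky joint action needs to be confident that his partner will join in. Rubinstein (1989) and Carlsson and van Damme (1993) show that small doubts about the partner's information can destroy this confidence. Grafenhofer and Kuhle (2015) propose a remedy. They give each player in Rubinstein's electronic mail game a noisy *secondary signal* of the other player's message count, and find infinitely many equilibria with coordination when this signal is precise.

A secondary signal, however, is itself an observation. If players can observe each other's observations, they should be able to observe this one too. In the coordinated attack story, one general posts a lookout to watch the other camp. The other general watches the lookout's report, the first watches him do so, and so forth. The present paper asks whether coordination survives this iteration.

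One might expect it to. The additional layers leave beliefs about payoffs and message counts unchanged, and they improve each player's view of what his partner has seen. Yet they also reproduce Rubinstein's difficulty. Suppose a number is relayed back and forth, and a player who once read $n$ gets it back as $n-1$. He considers it equally likely that the error occurred on the way out and on the way back. He is thus in the position of a sender who does not know whether his message or its confirmation was lost.

Our main result determines when this effect prevails. For bounded, integer-valued, log-concave errors, two explicit inequalities decide between uniqueness and multiplicity at every sufficiently large depth. For precise signals they distinguish three cases:

- A signal that never under-reports, such as that of Grafenhofer and Kuhle, sustains coordination at every depth, including infinite depth.
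- A signal that errs only downward sustains it at every finite depth, but not at infinite depth.
- A signal that can err in both directions, however rarely, yields uniqueness after finitely many layers.

We also find the order of the required depth for errors of size one, and we prove uniqueness at large finite depth for normal errors under Rubinstein's protocol.

Regarding the literature, Binmore and Samuelson (2001) and Coles and Shorrer (2012) restore coordination in mail games through voluntary messages and correlated channels, respectively. Grafenhofer and Kuhle (2019) obtain multiplicity from precise signals about actions. The closest result in the opposite direction is due to Steiner and Stewart (2011), who show that communication with random delays can destroy common learning. In the present model the added signals involve no delays, are never lost, and may be finite in number. Weinstein and Yildiz (2007) show, under a richness assumption, that suitably chosen perturbations of higher-order beliefs can select any rationalizable action. Here the observation technology is fixed and merely repeated.

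Regarding methods, we use the evident events of Monderer and Samet (1989), the infection argument of Morris, Rob and Shin (1995), and a version of the critical path bound of Kajii and Morris (1997). The idea of ordering types so that each is sufficiently likely to face a lower one appears in Morris (2000) for networks, and in the rank beliefs of Morris, Shin and Yildiz (2016). Our task is to construct such an order for all sequences of signals, including the very unlikely ones.

Section 2 describes the game. Section 3 contains the results, and Section 4 discusses them.

## 2 A mail game with many layers of observation

Two players choose between a safe action $A$ and a risky action $B$. The state is $b$ with probability $p\in(0,\frac12)$ and $a$ otherwise. With $L>M>0$, payoffs are

$$
\begin{array}{c|cc} a & A & B\\ \hline A & M,M & 0,-L\\ B & -L,0 & 0,0\end{array}
\qquad\qquad
\begin{array}{c|cc} b & A & B\\ \hline A & 0,0 & 0,-L\\ B & -L,0 & M,M\end{array}
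$$

In state $a$ the message counts are $T_1=T_2=0$. In state $b$, nature informs player 1 with probability $\lambda\in[\frac12,1]$ and player 2 otherwise. Confirmations then travel back and forth until one is lost. The loss probability is $\varepsilon\in(0,\frac12]$, and we put $\delta=1-\varepsilon$. For $t\ge1$, the law of $(T_1,T_2)$ is

$$
\Pr(t,t-1)=p\lambda\varepsilon\delta^{2t-2},\quad
\Pr(t-1,t)=p(1-\lambda)\varepsilon\delta^{2t-2},\quad
\Pr(t,t)=p\varepsilon\delta^{2t-1}. \tag{1}
$$

Rubinstein's protocol is $\lambda=1$. The symmetric protocol of Grafenhofer and Kuhle is $\lambda=\frac12$.

Fix a *depth* $K\in\{1,2,\dots,\infty\}$, and let $j$ denote the opponent of $i$. Player $i$'s *type* is the sequence

$$
Z_i^0=T_i,\qquad Z_i^k=Z_j^{k-1}+\xi_i^k\quad(1\le k\le K).
$$

The errors $\xi_i^k$ are i.i.d. and independent of $(T_1,T_2)$. Grafenhofer and Kuhle study $K=1$ with errors in $\{0,1\}$.

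Let $q=L/(L+M)>\frac12$. A type's expected gain from playing $B$ instead of $A$ is

$$
M\Pr(b,\ j\text{ plays }B)-L\Pr(j\text{ plays }A)-M\Pr(a,\ j\text{ plays }A). \tag{2}
$$

Hence $A$ is strictly better if the opponent plays $A$ with probability above $1-q$. A type who knows that the state is $b$ is willing to play $B$ if the opponent does so with probability at least $q$.

We call a Bayesian Nash equilibrium *admissible* if player 1 plays $A$ whenever he is certain of state $a$. For $\lambda=1$ this is Rubinstein's requirement that player 1 play $A$ in state $a$. For $\lambda<1$ it is weaker. Strategies that agree almost surely are identified. We speak of *uniqueness* if "both always play $A$" is the only admissible equilibrium, and of *multiplicity* if there are infinitely many.

### 2.1 Beliefs about the other player's observations

For $1\le k<K$ we have

$$
Z_j^k=\tfrac12\big(Z_i^{k-1}+Z_i^{k+1}\big)+\eta_k,\qquad \eta_k:=\tfrac12\big(\xi_j^k-\xi_i^{k+1}\big). \tag{3}
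$$

**Lemma 1.** *Given player $i$'s type, the pair $(T_j,\xi_i^1)$, the variables $\eta_k$ and, for finite $K$, the error $\xi_j^K$ are mutually independent. The law of $(T_j,\xi_i^1)$ depends only on $(T_i,Z_i^1)$. Each $\eta_k$ is symmetric about zero, and $\xi_j^K$ has its prior law.*

*Proof.* The blocks $(T_1,T_2,\xi_i^1)$, $(\xi_j^k,\xi_i^{k+1})$ for $1\le k<K$, and $\xi_j^K$ are independent. Knowing one's type amounts to knowing $(T_i,Z_i^1)$ and the sums $\xi_j^k+\xi_i^{k+1}=Z_i^{k+1}-Z_i^{k-1}$. Conditioning therefore acts on each block separately. Two i.i.d. errors remain exchangeable given their sum. ∎

### 2.2 Criteria for uniqueness and multiplicity

The following two criteria are standard in substance. We include proofs for the form in which we need them.

**Lemma 2.** *Let $I_i\ge0$ be an almost surely finite, measurable function of $i$'s type, and let $c>0$ and $\bar I\le\infty$. Suppose that almost every type with $I_i<\bar I$, except the types of player 1 who are certain of $a$, assigns probability above $1-q$ to $I_j\le I_i-c$. Then almost every type with $I_i<\bar I$ plays $A$ in every admissible equilibrium.*

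*Proof.* By (2) and induction on $m$, almost every type with $I_i<\min\{mc,\bar I\}$ plays $A$. ∎

**Lemma 3.** *Suppose that for each $n\ge2$ there are sets of types $E_1^n,E_2^n$ of positive probability such that every type in $E_i^n$ has $T_i\ge n-1$ and assigns probability at least $q$ to $E_j^n$. Then for each $n$ there is an admissible equilibrium in which these types play $B$, and there is multiplicity.*

*Proof.* Start with the profile in which exactly the types in $E_1^n,E_2^n$ play $B$. In each round, switch to $B$ every type who is not certain of $a$ and whose gain (2) is nonnegative. The gain increases with the opponent's set of $B$-types, and $A$ is always a best reply for a type who is certain of $a$. The limit is therefore an admissible equilibrium.

Let $t_i$ be the round in which $i$'s type switches, with $t_i=0$ on $E_i^n$, and let $N_i=\{1\le t_i<\infty\}$. Every type in $N_i$ assigns probability at least $q$ to $t_j<t_i$. Hence

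$$
\begin{aligned}
q(\Pr N_1+\Pr N_2)&\le\Pr(N_1,\,t_2<t_1)+\Pr(N_2,\,t_1<t_2)\\
&\le \Pr E_1^n+\Pr E_2^n+\Pr(N_1\cap N_2).
\end{aligned}
$$

It follows that $(q-\frac12)(\Pr N_1+\Pr N_2)\le\Pr E_1^n+\Pr E_2^n$. The probability that someone plays $B$ is thus positive and tends to zero as $n\to\infty$. So infinitely many of these equilibria are distinct. ∎

If $K$ and the support of the errors are finite, only finitely many types occur in state $a$. For large $n$, both players then play $A$ in state $a$. In this case our results also hold under Rubinstein's stronger requirement.

The symmetric protocol can permit coordination even without secondary signals. By (1), a player with $T_i=n\ge1$ assigns odds $2\delta+\delta^2$ to $T_j\ge n$. So the sets $\{T_i\ge n\}$ support coordination when $L/M\le2\delta+\delta^2$, and the uniqueness statement in Proposition 1 of Grafenhofer and Kuhle (2015) requires $L/M>2\delta+\delta^2$. We do not use that statement, and we allow all $L>M$.

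## 3 Information on information on information

Until Proposition 4, errors have probabilities $f(e)>0$ on the integers $\ell\le e\le h$, where $r:=h-\ell\ge1$. We assume that $f$ is log-concave, that is, $f(e)/f(e+1)$ is nondecreasing. The outcome depends on two conditions, one at each end of the support:

$$
\textbf{(C1)}\quad \frac{\delta}{\lambda}\,\frac{f(\ell)}{f(\ell+1)}\ge\frac LM,
\qquad\qquad
\textbf{(C2)}\quad f(h)\ge\frac{L}{L+M}.
$$

We first show that either condition sustains coordination.

**Proposition 1.** *Under (C1) there is multiplicity for every $K\le\infty$. Under (C2) there is multiplicity for every finite $K$.*

*Proof.* We apply Lemma 3.

1. Under (C1), let $E_i^n=\{T_i\ge n,\ Z_i^1\ge n+\ell\}$. A type in $E_i^n$ faces a type in $E_j^n$ whenever $T_j\ge n$. He is certain of this unless $T_i=n$ and $Z_i^1=n+e$ with $\ell\le e<h$. In that case his odds of $T_j=n$ against $T_j=n-1$ are at least $\delta f(e)/(\lambda f(e+1))$. By log-concavity, this is at least $L/M$.

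2. Under (C2), write $X_0,X_1,X_2,\dots$ for the chain $T_1,Z_2^1,Z_1^2,\dots$. The sequence $X_k-kh$ is nonincreasing. Each player sees $X_k$ for exactly one $k\in\{K-1,K\}$. Let $E_i^n$ be the event that this term satisfies $X_k-kh\ge n$, which implies $T_1\ge n$. On his event, the player who sees $X_K$ is certain of the opponent's event. The player who sees $X_{K-1}$ assigns it probability at least $f(h)\ge q$. ∎

In the first construction the players can ignore the higher layers. In the second, one player's last signal gives him certainty. Our main result says that, at large depth, coordination is impossible whenever both constructions fail.

For two independent errors $\xi,\xi'$, define

$$
\rho=\min_{2\ell<s<2h}\Pr(\xi\ne\xi'\mid \xi+\xi'=s)>0,
\qquad
K_0=\frac{C\,r^8}{\rho\,(2q-1)^2}.
$$

Here $C$ is an absolute constant. The proof uses $C=4\cdot10^{12}$, which we have not tried to optimize.

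**Proposition 2.** *Suppose that (C1) fails.*

1. *There is uniqueness for $K=\infty$.*
2. *If (C2) also fails, there is uniqueness for every $K\ge K_0$.*
3. *Whether or not (C2) holds, the probability that someone plays $B$ tends to zero as $K\to\infty$, uniformly over admissible equilibria.*

*Proof.* See Appendix A. ∎

Thus, for $K_0\le K<\infty$, there is multiplicity if and only if (C1) or (C2) holds. For $K=\infty$, there is multiplicity if and only if (C1) holds. In the remaining cases there is uniqueness. For the signal of Grafenhofer and Kuhle, where $f(1)=\psi=1-f(0)$, coordination survives infinite depth exactly when $\psi\le\delta M/(\delta M+\lambda L)$.

To interpret the conditions, suppose that the signal is precise in the sense that $f(0)\ge(1+q)/2$. If $\ell=0$, the left side of (C1) is at least $(1+q)/(2(1-q))\ge L/M$. If $\ell<0$, it is at most $2f(-1)/f(0)<1$. So (C1) holds exactly when $\ell=0$. Likewise, (C2) holds exactly when $h=0$. We obtain:

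| Errors of a precise signal | $K_0\le K<\infty$ | $K=\infty$ |
|---|---|---|
| upward only | multiplicity | multiplicity |
| downward only | multiplicity | uniqueness |
| in both directions | uniqueness | uniqueness |

The force behind uniqueness can be seen from the statistic $S_i=\sum_{k=1}^K(Z_i^{k-1}+Z_i^k)$, which satisfies

$$
S_j-S_i=2\sum_{k=1}^{K-1}\eta_k+\xi_j^K-\xi_i^1 .
$$

For a typical type, the right side is dominated by a long sum of independent symmetric terms. He therefore assigns probability close to $\frac12$ to having the higher statistic, as he would in a global game.

This observation does not prove uniqueness, since it is equally true under (C1) and (C2). Contagion must also pass through the rare types who know that almost all errors were extreme, and for whom the symmetric terms vanish. Conditions (C1) and (C2) describe when these types can stop it.

We next ask how many layers are needed when the signal of Grafenhofer and Kuhle is given a small chance of under-reporting.

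**Proposition 3.** *Let the error be $-1,0,1$ with probabilities $\varphi,\ 1-\varphi-\psi,\ \psi$, where $0<\varphi,\psi\le(1-q)/8$. There is*

$$
\textit{multiplicity if }\ K\le\frac{1-q}{4\varphi\psi},
\qquad\textit{and uniqueness if }\ K\ge\frac{128\,C}{(2q-1)^2\varphi\psi}.
$$

*Proof.* Here $f$ is log-concave, both conditions fail, $r=2$ and $\rho\ge2\varphi\psi$. Proposition 2 gives the second claim.

For the first claim, let $E_i^n=\{Z_i^k\ge n\text{ for all }0\le k\le K\}$. A type in this set considers three ways in which the opponent may fall outside $E_j^n$.

1. $T_j<n$. This requires $T_i=Z_i^1=n$, and then has probability at most $\psi/(\delta(1-\varphi-\psi))\le3\psi$.
2. $Z_j^k<n$ for a given $1\le k<K$. This requires $Z_i^{k-1}=Z_i^{k+1}=n$, and then has probability at most $\varphi\psi/(1-\varphi-\psi)^2\le2\varphi\psi$.
3. $Z_j^K<n$. This has probability at most $\varphi$.

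The total is at most $3\psi+2K\varphi\psi+\varphi\le1-q$, so Lemma 3 applies. ∎

For fixed payoffs, the relevant depth is therefore of order $1/(\varphi\psi)$. Errors as such appear much earlier, at depth of order $1/(\varphi+\psi)$. What matters is a pair of errors that cancel. The opponent has then seen a low value of which the player sees no trace.

Finally, uniqueness at large depth is not confined to bounded or discrete errors.

**Proposition 4.** *Let $\lambda=1$, and let the errors be normal with mean zero and variance $\sigma^2>0$. For each finite $K$, there is multiplicity if $\sigma$ is small enough. For each $\sigma$, there is uniqueness at all sufficiently large finite $K$.*

*Proof.* See Appendix B. ∎

## 4 Discussion

Players can learn more about each other by observing more precisely or by observing more layers. With the two-sided errors of Propositions 3 and 4, these improvements work in opposite directions. At a given depth, high precision produces multiplicity. At a given precision, great depth produces uniqueness. The coordination found by Grafenhofer and Kuhle withstands any number of layers, but it owes this to the fact that their signal never under-reports.

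The analysis uses that a value is distorted by the same additive noise on its way out and on its way back. This gives the symmetry in Lemma 1, and we make no claim for error laws that differ across players or layers. We also leave open the exact constant in Proposition 3 and the case of normal errors at infinite depth.

## A Proof of Proposition 2

Assume that (C1) fails and that $K_0\le K\le\infty$. Put $\hat T_1=T_1$ and $\hat T_2=T_2+\frac12$, so that $\hat T_j-\hat T_i\in\{\pm\frac12,\pm\frac32\}$.

Fix a type of player $i$, other than a type of player 1 who is certain of $a$. In Steps 1–5, probabilities are conditional on this type unless they are called prior. Primes mark the opponent's quantities.

### Step 1: The first layer

*Either the type is certain that $\hat T_j<\hat T_i$, or $\Pr(\xi_i^1>\ell)>1-q$.*

Let $t^*=Z_i^1-\ell$. Then $T_j\le t^*$, with equality exactly when $\xi_i^1=\ell$. Suppose the first alternative fails. Then $t^*\ge T_1$ if $i=1$, and $t^*\ge T_2+1$ if $i=2$. Moreover $t^*\ge1$, since otherwise $i=1$ and the type is certain of $a$.

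If (1) rules out $T_j=t^*$ given $T_i$, we are done. Otherwise the prior odds of $T_j=t^*$ against $T_j=t^*-1$, given $T_i$, are:

- $\delta/\lambda$ if $i=1$ and $t^*=T_1\ge1$;
- at most $\delta$ if $t^*=T_i+1\ge2$;
- at most $p\varepsilon/(1-p)\le\delta$ if $T_i=0$ and $t^*=1$.

The posterior odds are thus at most $\delta f(\ell)/(\lambda f(\ell+1))<q/(1-q)$. Hence $\Pr(\xi_i^1=\ell)<q$.

### Step 2: The index

Set

$$
\theta=\frac{\rho(2q-1)^2}{10^8r^6},\qquad
\tau=\tanh\frac{\theta r}{2},\qquad
\beta=\frac{400r^2}{K}\le\frac{\theta}{100},\qquad
w_k=1+\beta k .
$$

With $u_k=e^{\theta(Z_i^k-kh)}$ and $v=e^{\theta\hat T_i}$, define

$$
I=u_0+\frac v6+2\sum_{k=1}^{K-1}w_ku_k+(w_K+\tau)u_K .
$$

Since errors are at most $h$, we have $u_{k+1}\le u_k'\le u_{k-1}$ for $1\le k<K$. Also $u_0\ge1$, and $u_k\le e^\theta u_0\le2u_0$ for all $k$.

For $K=\infty$ we take $\beta=0$ and omit, here and below, all boundary terms with subscript $K-1$ or $K$. The mean error is below $h$, so $\sum_ku_k<\infty$ almost surely by the law of large numbers. We consider only such types. For them, all series below converge absolutely.

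Our aim is to show that

$$
\Pr\big(I'\le I-\theta/48\big)>1-q. \tag{4}
$$

### Step 3: Comparing the two indices

Because $w_k$ is linear in $k$, rearranging gives

$$
I'-I=\sum_{k=1}^{K-1}w_k\big(2u_k'-u_{k-1}-u_{k+1}\big)+D_0+D_K, \tag{5}
$$

where

$$
\begin{aligned}
D_0&=u_0'-u_1+\beta u_0+\tfrac16(v'-v),\\
D_K&=(w_K+\tau)(u_K'-u_{K-1})+\tau u_{K-1}-(\tau+\beta)u_K .
\end{aligned}
$$

*The middle layers.* The type knows the numbers

$$
s_k=2h-\xi_j^k-\xi_i^{k+1}\in\{0,\dots,2r\},\qquad m_k=\sqrt{u_{k-1}u_{k+1}},
$$

and hence also $\Delta_k:=u_{k-1}-u_{k+1}=2m_k\sinh(\theta s_k/2)$. By (3),

$$
2u_k'-u_{k-1}-u_{k+1}=2m_k\sinh(\theta\eta_k)-2m_k\big[\cosh(\theta s_k/2)-\cosh(\theta\eta_k)\big].
$$

The subtracted term is nonnegative, since $|\eta_k|\le s_k/2$. If $s_k\in\{0,2r\}$, then $\eta_k=0$ and the subtracted term equals $\tau\Delta_k$.

Call layer $k$ *open* if $0<s_k<2r$, and define

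$$
W=\frac{2}{\theta u_0}\sum_{k=1}^{K-1}w_km_k\sinh(\theta\eta_k),\qquad
x=\frac1{u_0}\sum_{k\text{ open}}\Delta_k,\qquad
y=\frac{u_{K-1}}{u_0},
$$

with $y=0$ if $K=\infty$. The sum of all $\Delta_k$ telescopes to $u_0+u_1-u_{K-1}-u_K$, so $x\le3$. Since $w_k\ge1$, the sum in (5) is at most

$$
\theta u_0W+\tau u_0x-\tau(u_0+u_1)+\tau(u_{K-1}+u_K). \tag{6}
$$

*The first layer.* We have $u_0'=u_0e^{\theta(T_j-T_i)}$ and $u_1=u_0e^{\theta(T_j-T_i+\xi_i^1-h)}$. Using $1+z\le e^z\le1+z+z^2$ for $|z|\le1$, and $\tau\ge\frac{\theta r}2(1-\theta r)$, we get

$$
\begin{aligned}
u_0'-u_1&\le u_0\big[\theta(h-\xi_i^1)+\theta^2\big],\\
v'-v&\le u_0\big[\theta(\hat T_j-\hat T_i)+\tfrac94\theta^2\big],\\
\tau(u_0+u_1)&\ge u_0\big[\theta r-2r^2\theta^2\big].
\end{aligned}
$$

Put $X=\ell-\xi_i^1+\frac16(\hat T_j-\hat T_i)$, and note that $X\le\frac14$. Then

$$
D_0-\tau(u_0+u_1)\le\theta u_0\big(X+4r^2\theta+\beta/\theta\big)\le\theta u_0\big(X+\tfrac1{48}\big). \tag{7}
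$$

*The last layer.* For finite $K$, let $\chi$ be the indicator of $\xi_j^K<h$. Then $u_K'-u_{K-1}\le-\frac\theta2\chi u_{K-1}$. Since $w_K\ge400r^2$ and $2\tau\le\theta r$,

$$
D_K+\tau(u_{K-1}+u_K)\le\theta u_0\,y\,(r-200r^2\chi). \tag{8}
$$

Combining (5)–(8), we obtain

$$
I'-I\le\theta u_0\big(W+Y-\tfrac1{48}\big),\qquad
Y:=X+\frac{rx}2+\frac1{24}+y(r-200r^2\chi).
$$

As $u_0\ge1$, inequality (4) follows once we show that

$$
\Pr(W+Y\le0)>1-q. \tag{9}
$$

We will use that $X+\frac{rx}2+\frac1{24}\le2r-\frac1{48}$ always holds.

### Step 4: A consequence of symmetry

*Let $G$ be an event independent of $W$ with $\Pr G>1-q$. If, for some constant $t\ge0$, we have $Y\le-t$ on $G$ and $Y\le t$ off $G$, then (9) holds.*

By Lemma 1, $W$ is symmetric. So $\alpha:=\Pr(W<-t)=\Pr(W>t)\le\frac12$, and

$$
\Pr(W+Y\le0)\ge(1-\alpha)\Pr G+\alpha(1-\Pr G).
$$

The right side lies between $\Pr G$ and $\frac12$, both of which exceed $1-q$.

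### Step 5: Three cases

**Case 1: $y\ge1/(48r)$.** Here $K$ is finite. In this case, and only here, we assume that (C2) fails. Since $2r\le96r^2y$, we have $Y\le r^2y(97-200\chi)$. The event $G=\{\chi=1\}$ has probability $1-f(h)>1-q$ and is independent of $W$ by Lemma 1. Step 4 applies with $t=100r^2y$.

**Case 2: $y<1/(48r)$ and $x<1/(24r)$.** Now $Y\le X+\frac1{12}$. If the type is certain that $\hat T_j<\hat T_i$, then $Y\le0$. Step 4 applies with $t=0$ and the sure event.

Otherwise, $G=\{\xi_i^1>\ell\}$ has probability above $1-q$ by Step 1, and is independent of $W$ by Lemma 1. We have $X\le-\frac34$ on $G$ and $X\le\frac14$ off $G$. Step 4 applies with $t=\frac13$.

**Case 3: $y<1/(48r)$ and $x\ge1/(24r)$.** Now $Y\le2r$. By the symmetry of $W$, it suffices to prove $\Pr(|W|<2r)<2q-1$.

Let $J$ be the set of open layers with $u_{k-1}\ge u_0/(96r)$. It is finite. Among the indices $k$ of a given parity, those with $u_{k-1}<u_0/(96r)$ form a final segment, over which the $\Delta_k$ sum to at most $u_0/(96r)$. Hence $\sum_{k\in J}\Delta_k\ge u_0/(48r)$. Since $\Delta_k\le2r\theta u_{k-1}\le4r\theta u_0$, it follows that

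$$
|J|\ge\frac1{192r^2\theta}.
$$

Let $N$ count the $k\in J$ with $\eta_k\ne0$. By Lemma 1 and the definition of $\rho$, $N$ stochastically dominates a binomial variable with parameters $|J|$ and $\rho$. Thus $\mathbb E[1/(N+1)]\le1/(\rho|J|)$. For each of these $N$ layers we have $|\eta_k|\ge\frac12$, so its term in $W$ has absolute value at least

$$
\frac{m_k}{u_0}\ge\frac{e^{-\theta r}}{96r}\ge\frac1{192r}.
$$

We use the theorem of Erdős (1945). If $N$ real numbers of absolute value at least $\gamma>0$ are given independent fair signs, their sum lies in any given open interval of length $2\gamma$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}$. This bound is at most $(N+1)^{-1/2}$.

Condition on $|\eta_k|$ for $k\in J$ and on $\eta_k$ for $k\notin J$. The remaining signs are independent and fair. Cover $(-2r,2r)$ by $400r^2$ open intervals of length $1/(96r)$. Taking expectations and applying Jensen's inequality,

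$$
\Pr(|W|<2r)\le\frac{400r^2}{\sqrt{\rho|J|}}\le400r^3\sqrt{\frac{192\,\theta}{\rho}}<2q-1 .
$$

### Step 6: Conclusion

If $K=\infty$, Case 1 does not occur. If $K$ is finite and (C2) fails, all three cases are covered. In both situations (4) and Lemma 2 give uniqueness. This proves parts 1 and 2.

For part 3, a type in Case 1 has $u_k\ge u_{K-1}\ge1/(48r)$ for every $k\le K-1$ of the same parity as $K-1$. So he has $I\ge(K-1)/(48r)$. By Cases 2 and 3 and Lemma 2, all types with $I<(K-1)/(48r)$ play $A$ in every admissible equilibrium.

Now realize the games of all depths with one infinite array of errors. Then $I\le(800r^2+2)\sum_{k\ge0}u_k$. This bound is almost surely finite and does not depend on $K$. The prior probability that $I\ge(K-1)/(48r)$ therefore tends to zero. ∎

## B Proof of Proposition 4

**Multiplicity.** Fix $K$. Let $\gamma_k=(1-2^{-k})/4$ and

$$
E_i^n=\{Z_i^k\ge n-\gamma_k\text{ for }0\le k\le K\}.
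$$

By (3), a type in $E_i^n$ faces a type in $E_j^n$ unless one of the following occurs:

- $T_j=n-1$;
- $\eta_k<\frac12(\gamma_{k-1}+\gamma_{k+1})-\gamma_k$ for some $1\le k<K$;
- $\xi_j^K<\gamma_{K-1}-\gamma_K$.

The first event requires $T_i=n$. Since $Z_i^1\ge n-\frac18$, it has probability at most $\delta^{-1}e^{-3/(8\sigma^2)}$. The thresholds in the other events are fixed negative numbers, and each $\eta_k$ is conditionally $N(0,\sigma^2/2)$. All these probabilities tend to zero with $\sigma$, uniformly over $n$ and the types in $E_i^n$. Lemma 3 applies.

**Uniqueness.** Fix $\sigma$, and let $\Phi$ be the standard normal distribution function. Since $q>\frac12$, we can choose $\kappa\in(0,1)$ with

$$
\pi:=\Phi\big(-3\sqrt{2\kappa}/\sigma\big)-\sigma^2\sqrt\kappa>1-q .
$$

For large $K$, put

$$
\theta=\frac{\kappa}{\sqrt K},\qquad c=\frac{\kappa^{3/2}}K,\qquad R=\lceil K^{1/8}\rceil,\qquad g_k=\frac{\theta k(2K-k)}2 .
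$$

Let $u_k=e^{\theta(Z_i^k+g_k)}$ and $F=2\sum_{k=1}^{K-1}u_k+u_K$. With $\hat T_i$ as in Appendix A, we use the index

$$
I=\max\Big\{\ \frac1\theta\log\frac{cF}2,\quad\max_{1\le k<R}\big(Z_i^k+Rk^2\big),\quad\hat T_i\ \Big\}\ \ge0 .
$$

Fix any type other than a type of player 1 with $T_1=0$. We bound the three entries of the opponent's index. All estimates are uniform over types.

*First entry.* We have $g_k-\frac12(g_{k-1}+g_{k+1})=g_K-g_{K-1}=\theta/2$. Writing $\eta_K=\xi_j^K$, we get from (3)

$$
F'=e^{\theta^2/2}\sum_{k=1}^K\alpha_ke^{\theta\eta_k},\qquad
\alpha_k=2\sqrt{u_{k-1}u_{k+1}}\ \ (k<K),\qquad\alpha_K=u_{K-1}.
$$

The inequality of arithmetic and geometric means gives $S:=\sum_k\alpha_k\le F+u_0$. Write

$$
\frac1S\sum_k\alpha_ke^{\theta\eta_k}=1+V+Q,\qquad V=\frac\theta S\sum_k\alpha_k\eta_k .
$$

The variable $V$ is centered normal. By Cauchy–Schwarz, its standard deviation is at least $\sigma\kappa/(\sqrt2K)$. The remainder $Q$ is nonnegative, with mean at most $e^{\theta^2\sigma^2/2}-1\le\sigma^2\kappa^2/K$ for large $K$. Together with Markov's inequality, this shows that $V\le-3c$ and $Q\le c$ hold jointly with probability at least $\pi$.

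On that event, since $e^{\theta^2/2}\le1+c$, we have $F'\le(1-c)(F+u_0)$. By the definition of $I$, both $cF/2$ and $u_0$ are at most $e^{\theta I}$. Hence $cF'/2\le(1-c/2)e^{\theta I}$, and the opponent's first entry is at most $I-c/(2\theta)$.

*Second entry.* From $u_R\le F/2\le e^{\theta I}/c$ we obtain

$$
Z_i^R+R^3\le I+\theta^{-1}\log(1/c)+R^3-g_R\le I
$$

for large $K$. Indeed, $g_R\ge\kappa K^{5/8}/2$, whereas $\theta^{-1}\log(1/c)+R^3=O(\sqrt K\log K)$. So $Z_i^k+Rk^2\le I$ for all $0\le k\le R$. By (3),

$$
Z_j^k+Rk^2\le I-R+\eta_k\qquad(1\le k<R).
$$

With probability tending to one, $\eta_k\le R-1$ for all these $k$. The opponent's second entry is then at most $I-1$.

*Third entry.* Since $\lambda=1$, we have $\hat T_j=\hat T_i\pm\frac12$. By (1), the prior odds of the higher value against the lower are at most one. If $\hat T_i\le I-1$, then $\hat T_j\le I-\frac12$ surely. Otherwise $Z_i^1\le I-R<\hat T_i+1-R$, and the normal likelihood ratio of the higher value against the lower tends to zero as $K\to\infty$. So $\hat T_j\le I-\frac12$ with probability tending to one.

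Altogether, $I'\le I-\min\{\frac12,\,c/(2\theta)\}$ with probability at least $\pi-o(1)$. This exceeds $1-q$ for all large $K$, and Lemma 2 gives uniqueness. ∎
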